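\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath,enumerate,hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\renewcommand{\qed}{$\hfill\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\one}{\mathbf{1}}

\title{Itemized Linear Contracts and Inspection Prices on Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
An agent probes the elements of a matroid one at a time, pays for each probe, and returns an independent set to a principal. The values of the elements are independent and have finite support. A linear contract pays the agent the same commission rate on every returned element. We ask what changes when each element may carry its own rate. The answer is governed by the density $\Delta$ of the matroid, i.e.\ the largest ratio between the size and the rank of a set, which is at most the number $n$ of elements. For every loopless matroid, the worst-case ratio between the optimal welfare and the principal's utility under the best such contract lies between $\ln\Delta+0.57$ and $\ln\Delta+1$. We give a randomized polynomial time algorithm whose contract is, in expectation, within a factor $O(\sqrt{1+\log\Delta})$ of the best one. When the matroid is given by an independence oracle, we show that this factor is optimal up to a constant. The same results hold for pricing Pandora's boxes with mandatory inspection under a matroid constraint. For that problem they improve the known $O(\log n)$-approximation to $O(\sqrt{\log n})$, and they rule out a constant factor in the oracle model.
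\end{abstract}

\section{Introduction}

Suppose that a firm hires an agent to assemble a portfolio. The agent learns the value of an asset by examining it, which is costly and which the firm cannot observe. After each examination the agent decides whether to go on. In the end the agent delivers some of the examined assets, subject to diversification rules that form a matroid.

Pashkovich, Skitsko and Xing~\cite{PSX} study this interaction under linear contracts, where the agent keeps a fixed fraction of the total delivered value. However, the firm receives the assets themselves, so it can just as well offer one commission rate for bonds and another for real estate. We call such a contract \emph{itemized}. It is described by one number per asset, and so it avoids the difficulty, pointed out in~\cite{PSX}, that a general contract on a matroid may be too long to write down. The agent's problem also remains solvable by a greedy policy.

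The firm's problem changes considerably. The rates now decide which assets are examined and in what order. An asset that is examined early may turn out mediocre, and yet be good enough to stop the agent from examining others. We determine how much the firm can earn with itemized contracts, and how well it can optimize them.

\subsection{Itemized Model Description}

\subsubsection*{Instances.}
We are given a matroid $\M=(E,\mathcal I)$ with $|E|=n$ and rank function $r$, accessed through an independence oracle. Loops can never be returned, so throughout the paper we assume that there are none. The \emph{density} of $\M$ is
\[
\Delta:=\max_{\varnothing\neq T\subseteq E}\frac{|T|}{r(T)}\in[1,n]\,.
\]
Each element $i$ has a probing cost $c_i\geq0$ and a random value $X_i\geq0$ with mean $\mu_i$. The values are independent and have finite support. The costs and the distributions are listed explicitly by rational numbers and are known to both parties.

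\subsubsection*{Strategies and Contracts.}
A strategy $\pi$ of the agent adaptively probes a set $S(\pi)$ and returns an independent set $I(\pi)\subseteq S(\pi)$. We write
\[
q_i(\pi):=\Pr[i\in S(\pi)]\qquad\text{and}\qquad R_i(\pi):=\E\left[X_i\cdot\one_{i\in I(\pi)}\right].
\]
The event $i\in S(\pi)$ is independent of $X_i$, and so $R_i(\pi)\leq\mu_iq_i(\pi)$.

The principal observes the returned elements and their values, and nothing else. An \emph{itemized linear contract}, or simply a \emph{contract}, is a vector $\alpha\in[0,1]^E$. It pays the agent $\sum_{i\in I(\pi)}\alpha_iX_i$. The linear contracts of~\cite{PSX} are the multiples of the all-ones vector $\one$.

\subsubsection*{Utilities and Welfare.}
The expected utilities of the agent and the principal are
\[
U_A(\alpha,\pi):=\sum_{i\in E}\big(\alpha_iR_i(\pi)-c_iq_i(\pi)\big)\qquad\text{and}\qquad U_P(\alpha,\pi):=\sum_{i\in E}(1-\alpha_i)R_i(\pi)\,.
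\]
A strategy is \emph{optimal} for $\alpha$ if it maximizes $U_A(\alpha,\cdot)$. As usual, the agent plays a \emph{best response}, i.e.\ an optimal strategy that is best for the principal. We denote the resulting utilities by $U_A(\alpha)$ and $U_P(\alpha)$, and we let $\OPT:=\sup_\alpha U_P(\alpha)$. The optimal \emph{welfare} is $W:=U_A(\one)$. Since $U_A(\alpha)\geq0$ for every $\alpha$, we have $\OPT\leq W$.

\subsection{Our Results}

\begin{problem}[\textbf{OICPM: Optimal Itemized Contract Problem on Matroids}]
Given a matroid, costs and distributions as above, find a contract $\alpha\in[0,1]^E$ with $U_P(\alpha)$ as large as possible.
\end{problem}

With a single rate the principal may get only about a $1/n$ fraction of the welfare, whatever the matroid is, see Remark~\ref{rem:single}. Our first result determines the loss of itemized contracts for each individual matroid, up to an additive constant. Let $H_\Delta:=\int_0^1\frac{1-(1-t)^\Delta}{t}\,dt$ be the harmonic number. It satisfies $H_\Delta\geq\ln\Delta+0.57$.

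\begin{theorem}\label{thm:gap}
Let $\M$ be a loopless matroid of density $\Delta$. The supremum of $W/\OPT$ over all instances on $\M$ with $W>0$ is at least $H_\Delta$ and at most $1+\ln\Delta$.
\end{theorem}

For example, the graphic matroid of a simple planar graph has $\Delta\leq 3$, so there the principal always gets at least $W/2.1$. The proof of Theorem~\ref{thm:gap} gives an $O(1+\log\Delta)$-approximation for OICPM, and the theorem shows that a comparison with the welfare alone cannot give more. Our main result goes past this barrier.

\begin{theorem}\label{thm:alg}
There is a randomized polynomial time algorithm for OICPM whose output $\alpha$ satisfies
\[
\E[U_P(\alpha)]\geq\frac{\OPT}{171\,N}\,,\qquad\text{where }N:=\left\lceil\sqrt{1+\lceil\log_2\Delta\rceil}\,\right\rceil.
\]
\end{theorem}

In the oracle model the square root is the right answer.

\begin{theorem}\label{thm:hard}
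Let $h\geq12$ be an integer and let $\rho$ be a positive multiple of $48h$. There are costs and distributions on $n\leq\rho\,4^{h^2}$ elements, of encoding size polynomial in $n$, with the following property. For every randomized algorithm that makes at most $e^{\rho/48}$ calls to the independence oracle, there is a laminar matroid of density at most $4^{h^2}$ on which the output $\alpha$ satisfies
\[
\E[U_P(\alpha)]\leq\frac{442}{h}\,\OPT\,.
\]
\end{theorem}

Fixing $h$ and letting $\rho$ grow shows that Theorem~\ref{thm:alg} is tight up to a constant for every bound on the density. Taking $\rho=48h\,4^{h^2}$ gives $n\leq\rho^2$ and $\log_2n\leq5h^2$. Hence even $e^{\sqrt n/48}$ oracle calls do not suffice for an $o(\sqrt{\log n})$-approximation. Theorem~\ref{thm:hard} uses no complexity assumption. It makes no claim about matroids that are given explicitly.

Our methods also apply to the following problem of Chawla, Christou, Dang and Huang~\cite{CCDH}.

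\begin{problem}[\textbf{PBPM: Pandora's Box Pricing on Matroids}]
We are given a matroid and distributions as above. A seller posts a price $d_i\geq0$ for probing each element $i$. A buyer chooses a strategy $\pi$ maximizing $\sum_i(R_i(\pi)-d_iq_i(\pi))$ and breaks ties in favor of the seller. Find prices for which the revenue $\sum_id_iq_i(\pi)$ is as large as possible.
\end{problem}

In~\cite{CCDH} there is a PTAS for partition matroids and an $O(\log n)$-approximation for arbitrary constraints. To our knowledge, the latter is the best previous guarantee for general matroids.

\begin{theorem}\label{thm:pricing}
Theorems~\ref{thm:gap}, \ref{thm:alg} and~\ref{thm:hard} hold for PBPM, with prices in place of contracts, revenue in place of $U_P$, and $W=\E[\max_{I\in\mathcal I}\sum_{i\in I}X_i]$. In particular, in the independence oracle model, the best approximation ratio that a randomized polynomial time algorithm achieves in expectation for PBPM is $\Theta(\sqrt{\log n})$.
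\end{theorem}

\subsection{Our Techniques}

The agent probes elements in decreasing order of an index, called the grade. We view the principal as choosing grades instead of rates. If element $i$ has grade $y$, then a probe of $i$ earns the principal essentially an amount $\varphi_i(y)$, and with some probability $p_i(y)$ the element is accepted on the spot. These immediate acceptances define a point $x$ of the matroid polytope. Up to a term that is easy to handle, the principal's utility is $\sum_ix_iw_i$, where $w_i=\varphi_i/p_i$.

The difficulty is that an element that is not accepted on the spot may still be accepted later. It can thus block elements of lower grade, and $x$ does not record this. Such blocking does not occur among elements of equal grade. So we split the matroid into layers, each with its own scale $z$, and we give all elements of a layer one random grade in $(0,2z]$. Raising the grade of $i$ by at most $w_i/2$ preserves half of $\varphi_i$. The random grade falls into this window with probability about $w_i/z$, and the principal earns about $\sum_ix_iw_i^2/z$. The layers are built so that $\sum_ix_iz=O(W)$. By the Cauchy--Schwarz inequality, the principal thus earns about $\OPT^2/W$. The contracts behind Theorem~\ref{thm:gap} earn about $W/\log\Delta$, and the better of the two is at least their geometric mean $\OPT/\sqrt{\log\Delta}$. To control blocking between layers we use only every $g$th layer, and we show that the part of $x$ that needs a large $g$ is exponentially small in $g$.

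For the lower bound we build $h$ classes of elements, each of which is especially profitable in its own range of grades. In a uniform matroid only one class can be exploited, since its mediocre outcomes block all lower classes. We then hide a chain of additional constraints in the matroid. These limit the blocking, so a principal who knows them can exploit all $h$ classes at once. Keeping the ranges apart takes density $2^{\Theta(h^2)}$.

\subsection{Related Work}

\subsubsection*{Sequential Contracts.}
Ezra, Feldman and Schlesinger~\cite{EFS} and Hoefer, Schecker and Schewior~\cite{HSS} study an agent who returns a single outcome, and both compute the best single rate in polynomial time. The matroid model is from~\cite{PSX}, where finding the best single rate is related to matroid unreliability. We do not rely on the reductions in~\cite{PSX}. Payments that depend on the returned element appear in~\cite{HSS}. It is shown there that, for rank one, the nonlinear payments $(X_i-\tau_i)^+$ with suitable thresholds $\tau_i$ give the principal the whole welfare. Thus our lower bounds are statements about commissions, and not about arbitrary itemized payments. We are not aware of earlier work on a separate linear rate for each element in these models.

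\subsubsection*{Pandora's Box and Pricing.}
The agent faces Weitzman's problem~\cite{Weitzman} on a matroid, which Singla~\cite{Singla} solved building on~\cite{KWW}. Technically, the closest work to ours is~\cite{CCDH}. The idea of giving many elements the same grade appears there. One common grade yields a $4$-approximation for rank one, and a multilevel version yields the PTAS. The logarithmic guarantee in~\cite{CCDH} uses one common price, and it also covers constraints that are not matroids and optional inspection, which we do not.

\subsubsection*{Combinatorial Contracts and Other Tools.}
For single rates with combinatorial, non-sequential actions, see~\cite{DEFK,DLL,KLW}. Several of our steps adapt known ideas. Comparing profit with welfare along a one-parameter family is standard for contracts~\cite{DRT} and for item pricing~\cite{BBM}. The exponential distribution gives a harmonic gap in money burning~\cite{HR}, and it does so here as well. Skipping weight classes and contracting the heavier ones is used for the matroid secretary problem in~\cite{FSZ}. Hiding a set of low rank in a uniform matroid goes back to~\cite{GHIM,SF}.

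\section{Grades, Surrogates and Matroid Polytopes}\label{sec:prelim}

We follow the terminology of~\cite{PSX,Singla}. Fix a contract $\alpha$. The \emph{grade} $\tau_i=\tau_i(\alpha_i)$ is the solution of
\[
\E[(\alpha_iX_i-\tau_i)^+]=c_i\,,
\]
with $\tau_i:=+\infty$ if $c_i=0$. The \emph{surrogate} is $Y_i=Y_i(\alpha_i):=\min\{\alpha_iX_i,\tau_i\}$. We say that $i$ \emph{succeeds} if $\alpha_iX_i>\tau_i$, whether or not it is probed.

The FRUGAL strategy maintains a set of accepted elements, which it returns in the end. The \emph{key} of an element $i$ is $\tau_i$ before it is probed and $Y_i$ afterwards. In each step FRUGAL selects an element of largest key among those not spanned by the accepted set. It stops if there is no such element or if this key is negative. If the selected element was probed before, it is accepted. Otherwise it is probed, and it is accepted at once if it succeeds.

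\begin{proposition}[\cite{KWW,Singla}]\label{prop:frugal}
For every contract $\alpha$ the following hold.
\begin{enumerate}[(i)]
\item For every strategy $\pi$ and every $i\in E$ we have $\alpha_iR_i(\pi)-c_iq_i(\pi)\leq\E[Y_i\one_{i\in I(\pi)}]$.
\item FRUGAL is optimal under any tie breaking, and $U_A(\alpha)=\E[\max_{I\in\mathcal I}\sum_{i\in I}Y_i]$.
\item Let $\pi$ be optimal. Then almost surely $I(\pi)$ is an independent set of maximum $Y$-weight and contains every probed element that succeeds. Moreover, $c_iq_i(\pi)\leq\alpha_iR_i(\pi)$ for all $i$, and $q_i(\pi)=0$ if $\tau_i<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We recall the argument. Probing $i$ is independent of $X_i$, so $c_iq_i(\pi)=\E[(\alpha_iX_i-Y_i)\one_{i\in S(\pi)}]$. This gives~(i), with equality exactly when $i$ is almost surely returned whenever it is probed and succeeds. FRUGAL attains equality. Since keys are upper bounds on surrogates, it also accepts elements as the greedy algorithm does for the weights $Y_i$. This proves~(ii) and the first claim of~(iii). A maximum weight independent set contains no element of negative weight. Hence for an optimal $\pi$ both sides of~(i) are nonnegative, and for $\tau_i<0$ they vanish together with $R_i(\pi)$.
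\qed\end{proof}

We write $x(T):=\sum_{i\in T}x_i$. The matroid polytope $P(\M):=\{x\geq0: x(T)\leq r(T)\text{ for all }T\subseteq E\}$ is the convex hull of the indicator vectors of independent sets. For every vector $p\geq0$, Edmonds' formula states
\begin{equation}\label{eq:edmonds}
\max\{x(E): x\in P(\M),\ x\leq p\}=\min_{T\subseteq E}\big(r(T)+p(E\setminus T)\big)\,.
\end{equation}
In polynomial time one can optimize linear functions over $\{x\in P(\M):x\leq p\}$, minimize submodular functions, and compute $\Delta$. See~\cite{Schrijver} for these facts. We also use the correlation gap of weighted rank functions.

\begin{proposition}[\cite{CCPV}]\label{prop:gap}
Let $x\in P(\M)$ and $w\geq0$. Let $T$ contain each $i\in E$ independently with probability at least $x_i$. Then $\E[\max\{w(J):J\subseteq T,\ J\in\mathcal I\}]\geq(1-1/e)\sum_iw_ix_i$.
\end{proposition}

\section{Principal's Utility in Terms of Grades}\label{sec:grades}

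In this section we describe contracts by the grades that they induce, and we bound the principal's utility from above and from below in these terms.

Let $Z_i:=Y_i(1)^+$, so that $W=\E[\max_{I\in\mathcal I}\sum_{i\in I}Z_i]$. Let $\sigma_i:=\tau_i(1)^+$ if $c_i>0$, and $\sigma_i:=0$ if $c_i=0$. For $y\geq0$ the function $a\mapsto\E[(aX_i-y)^+]$ is continuous, vanishes at $0$, and is strictly increasing where it is positive. So for $0\leq y<\sigma_i$ there is a unique rate $a_i(y)\in(0,1)$ with grade $y$. To \emph{put $i$ at grade $y$} means to set $\alpha_i:=a_i(y)$, and to \emph{switch $i$ off} means to set $\alpha_i:=0$. For $0\leq y<\sigma_i$ we define
\[
p_i(y):=\Pr[a_i(y)X_i>y]>0\qquad\text{and}\qquad\varphi_i(y):=(1-a_i(y))\,c_i\,.
\]
For $y\geq\sigma_i$ we define $p_i(y):=\varphi_i(y):=0$.

\begin{lemma}\label{lem:functions}
The functions $p_i$ and $\varphi_i$ are nonincreasing. For all $y'\geq y\geq0$ we have
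\[
p_i(y)\leq\Pr[Z_i>y]\,,\qquad\varphi_i(y)\leq\E[(Z_i-y)^+]\,,\qquad\varphi_i(y')\geq\varphi_i(y)-(y'-y)\,p_i(y)\,.
\]
\end{lemma}

\begin{proof}
We may assume $y<\sigma_i$, so that $Z_i=\min\{X_i,\sigma_i\}$. The rate $a:=a_i(y)$ increases with $y$, so $\varphi_i$ is nonincreasing. The number $u:=y/a$ satisfies $\E[(X_i-u)^+]=c_i/a$, so it also increases with $y$. Hence $p_i(y)=\Pr[X_i>u]$ is nonincreasing. The first inequality follows from $u\geq y$.

Let $m:=\E[X_i\one_{X_i>u}]$. Then $am-yp_i(y)=c_i$, and in particular $m\geq c_i$. The second inequality follows from
\[
\E[(Z_i-y)^+]=\E[(X_i-y)^+]-c_i\geq m-yp_i(y)-c_i=(1-a)m\geq\varphi_i(y)\,.
\]
For the third inequality it suffices to treat $y'\leq\sigma_i$. Let $a':=a_i(y')$, where $a_i(\sigma_i):=1$. Then
\[
c_i=\E[(a'X_i-y')^+]\geq a'm-y'p_i(y)=c_i+(a'-a)m-(y'-y)p_i(y)\,.
\]
Thus $\varphi_i(y)-\varphi_i(y')=(a'-a)c_i\leq(a'-a)m\leq(y'-y)p_i(y)$.
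\qed\end{proof}

Given a contract $\alpha$, fix a best response $\pi$ and write $q_i:=q_i(\pi)$ and $R_i:=R_i(\pi)$. Let $y_i:=\tau_i(\alpha_i)$ if this grade lies in $[0,\sigma_i)$, and let $y_i:=\sigma_i$ otherwise. We define the \emph{residual} of $\alpha$ as
\[
\Res(\alpha):=\sum_{i\in E}(1-\alpha_i)(R_i-c_iq_i)\,.
\]

\begin{lemma}\label{lem:upper}
We have $U_P(\alpha)=\sum_iq_i\varphi_i(y_i)+\Res(\alpha)$. The vector $x$ with $x_i:=q_ip_i(y_i)$ lies in $P(\M)$.
\end{lemma}

\begin{proof}
For the identity we need $(1-\alpha_i)c_iq_i=q_i\varphi_i(y_i)$. If $y_i<\sigma_i$, this is the definition of $\varphi_i$. Otherwise there are three cases. Either $c_i=0$, or $\tau_i<0$ and so $q_i=0$, or $c_i>0$ and $\tau_i(\alpha_i)=\tau_i(1)\geq0$ and so $\alpha_i=1$. In each case both sides vanish.

If $x_i>0$, then $x_i$ is the probability that $i$ is probed and succeeds. By Proposition~\ref{prop:frugal}(iii) we get $x_i\leq\Pr[i\in I(\pi)]$, and so $x\in P(\M)$.
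\qed\end{proof}

The next lemma bounds the residual using a single rate.

\begin{lemma}\label{lem:residual}
Let $s\in(0,1]$ and $\beta:=1-s/2$. Then $\Res(\alpha)\leq sW+\frac4s\,U_P(\beta\one)$ for every contract $\alpha$.
\end{lemma}

\begin{proof}
The numbers $R_i-c_iq_i$ are nonnegative and sum to at most $W$. So the elements with $1-\alpha_i\leq s$ contribute at most $sW$. Every other element has $1-\alpha_i\leq2(\beta-\alpha_i)$. By Proposition~\ref{prop:frugal}(iii) for $\alpha$ and Proposition~\ref{prop:frugal}(i) for $\beta\one$, its contribution is at most
\[
2(\beta-\alpha_i)R_i\leq2(\beta R_i-c_iq_i)\leq2\,\E[Y_i(\beta)\one_{i\in I(\pi)}]\,.
\]
These contributions sum to at most $2U_A(\beta\one)$. Finally, $U_A(\beta\one)$ is at most the expected value returned under the contract $\beta\one$, which equals $U_P(\beta\one)/(1-\beta)$.
\qed\end{proof}

We turn to the lower bound. It says that, among elements of equal grade, only the successful ones can block each other.

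\begin{lemma}\label{lem:levels}
Let $A_1,\ldots,A_t\subseteq E$ be disjoint, and let $\gamma_1>\cdots>\gamma_t>0$ satisfy $\gamma_j<\sigma_i$ for all $i\in A_j$. Let $\alpha$ put the elements of each $A_j$ at grade $\gamma_j$ and switch all other elements off. For $i\in A_j$ let $w_i:=\varphi_i(\gamma_j)/p_i(\gamma_j)$, and let $T_j$ be the set of elements of $A_j$ that succeed. Then
\[
U_P(\alpha)\geq\sum_{j=1}^t\E\Big[\max\big\{w(J): J\subseteq T_j\text{ is independent in }\M/(A_1\cup\cdots\cup A_{j-1})\big\}\Big].
\]
\end{lemma}

\begin{proof}
Order each $A_j$ by nonincreasing weight. Let $\pi$ be FRUGAL, with ties broken first in favor of unprobed elements and then by these orders. The strategy $\pi$ is optimal, so $R_i(\pi)\geq c_iq_i(\pi)$. Therefore
\[
U_P(\alpha)\geq U_P(\alpha,\pi)\geq\sum_{j}\sum_{i\in A_j}\varphi_i(\gamma_j)q_i(\pi)=\sum_j\E[w(T_j\cap S(\pi))]\,.
\]
It suffices to show that $\pi$ probes all elements of the greedy basis of $T_j$ in $\M/(A_1\cup\cdots\cup A_{j-1})$.

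Suppose that $i\in A_j$ is never probed. Its key $\gamma_j$ is positive, so at some moment $i$ becomes spanned by the accepted set. Let $i'$ be any element accepted up to this moment. In the step in which $i'$ was accepted, it had priority over $i$ and its key was equal to $Y_{i'}$. If $Y_{i'}>\gamma_j$, then $i'\in A_1\cup\cdots\cup A_{j-1}$, because elements that are switched off have nonpositive surrogates. If $Y_{i'}=\gamma_j$, then by the tie breaking $i'$ was unprobed before this step. So it lies in $A_j$, precedes $i$, and succeeds. Thus $i$ is spanned by $A_1\cup\cdots\cup A_{j-1}$ together with the earlier elements of $T_j$, and $i$ is not in the greedy basis.
\qed\end{proof}

\section{Relationship between Utility and Welfare}\label{sec:welfare}

\subsection{Keeping a Common Fraction of Each Surplus}

Let $\omega_i:=(\mu_i-c_i)^+$ be the surplus of element $i$ on its own. Since $\M$ is loopless and $R_i(\pi)\leq\mu_iq_i(\pi)$, we have $\max_i\omega_i\leq W\leq\omega(E)$. For $\lambda\in[0,1]$ define the contract $\alpha^\lambda$ by
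\[
\alpha^\lambda_i:=1-\lambda\,\omega_i/\mu_i\,,
\]
where $\omega_i/\mu_i:=0$ if $\mu_i=0$. These contracts depend only on the means and the costs.

\begin{lemma}\label{lem:welfare}
Let $L:=1+\lceil\log_2\Delta\rceil$. Then
\[
W\leq(1+\ln\Delta)\sup_{\lambda\in[0,1]}U_P(\alpha^\lambda)\qquad\text{and}\qquad W\leq\sum_{j=0}^{L-1}U_P\big(\alpha^{2^{-j}}\big)\,.
\]
\end{lemma}

\begin{proof}
Let $\Phi(\pi):=\sum_i(\omega_i/\mu_i)R_i(\pi)$. Then
\begin{equation}\label{eq:family}
U_A(\alpha^\lambda,\pi)=U_A(\alpha^0,\pi)-\lambda\Phi(\pi)\,,\qquad U_P(\alpha^\lambda,\pi)=\lambda\Phi(\pi)\,,\qquad0\leq\Phi(\pi)\leq\omega(E)\,.
\end{equation}
We have $U_A(\alpha^0)=W$. We have $U_A(\alpha^1)=0$, since $\alpha_i^1\mu_i\leq c_i$ for all $i$.

Let $B$ be an independent set of maximum $\omega$-weight with $\omega_i>0$ for all $i\in B$. Under $\alpha^1$, probing and returning $B$ gives the agent utility $0$, so it is optimal. Hence $U_P(\alpha^1)\geq\omega(B)$. The vector $\one/\Delta$ lies in $P(\M)$, and so $\omega(E)\leq\Delta\,\omega(B)\leq\Delta\,U_P(\alpha^1)$.

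Let $\pi_\lambda$ be a best response to $\alpha^\lambda$. By~\eqref{eq:family}, the function $\lambda\mapsto U_A(\alpha^\lambda)$ is a maximum of finitely many affine functions, and $-\Phi(\pi_\lambda)$ is a subgradient at $\lambda$. So $\Phi(\pi_\lambda)$ is nonincreasing in $\lambda$, and
\[
W=\int_0^1\Phi(\pi_\lambda)\,d\lambda\leq U_P(\alpha^1)+\int_{1/\Delta}^1\Phi(\pi_\lambda)\,d\lambda\,.
\]
The first claim follows from $\Phi(\pi_\lambda)=U_P(\alpha^\lambda)/\lambda$. For the second claim, cover $[1/\Delta,1]$ by the intervals $[2^{-j},2^{-j+1}]$ with $1\leq j\leq L-1$. The integral over such an interval is at most $2^{-j}\Phi(\pi_{2^{-j}})=U_P(\alpha^{2^{-j}})$.
\qed\end{proof}

\subsection{Instances with Prescribed Surrogates}

Both of our lower bounds use instances in which all useful rates are close to $1$. The next lemma produces such instances for any desired variables $Z_i$.

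\begin{lemma}\label{lem:padding}
Let $\eta>0$. Let $Z_i$, $i\in E$, be independent nonnegative random variables with finite support, where $Z_i$ takes its largest value $\sigma_i>0$ with probability $t_i$. There is an instance in which the $Z_i$ and $\sigma_i$ of Section~\ref{sec:grades} are the given ones, and in which the following hold for all $i\in E$ and $0\leq y<\sigma_i$.
\begin{enumerate}[(i)]
\item We have $p_i(y)\geq\max\{t_i,\Pr[Z_i>y+\eta]\}$. If $i$ is at grade $y$, then $Y_i\geq\min\{Z_i-\eta,y\}$.
\item If $\Pr[y<Z_i<\sigma_i]=0$, then $p_i(y)=t_i$ and $\varphi_i(y)\geq t_i(\sigma_i-y)/2$.
\item For every matroid on $E$ and every contract $\alpha$ we have $\Res(\alpha)\leq\eta\,r(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_i:=2\sigma_i+\sigma_i^2/(t_i\eta)$ and $c_i:=t_i(V_i-\sigma_i)$. Let $X_i:=V_i$ if $Z_i=\sigma_i$, and $X_i:=Z_i$ otherwise. Then $\tau_i(1)=\sigma_i$ and $Y_i(1)=Z_i$. A rate $a$ with nonnegative grade satisfies $a\mu_i\geq c_i$, and so
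\begin{equation}\label{eq:close}
1-a\leq\frac{\mu_i-c_i}{\mu_i}=\frac{\E[Z_i]}{\mu_i}\leq\frac{\sigma_i}{t_iV_i}\leq\frac{\eta}{\sigma_i}\,.
\end{equation}
Hence $aX_i\geq aZ_i\geq Z_i-\eta$. Also, the largest outcome $V_i$ is a success because $p_i(y)>0$. This proves~(i).

In~(ii) only the outcome $V_i$ can be a success. Then $t_i(a_i(y)V_i-y)=c_i$ gives $1-a_i(y)=(\sigma_i-y)/V_i$, and we have $c_i/V_i\geq t_i/2$.

For~(iii), elements of negative grade contribute nothing. For the others, Proposition~\ref{prop:frugal}(i) for the contract $\one$ gives $R_i-c_iq_i\leq\sigma_i\Pr[i\in I(\pi)]$. Now~\eqref{eq:close} yields $\Res(\alpha)\leq\eta\,\E[|I(\pi)|]$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:gap}]
The upper bound is in Lemma~\ref{lem:welfare}. For the lower bound, choose a set that attains the density, and give all other elements value $0$ and cost $1$. These are never probed, so we may assume $|E|=\Delta\,r(E)$.

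Let $T$ contain each element independently with probability $t$, and let $f(t):=\E[r(T)]$. The derivative $f'(t)$ is the sum over $i$ of the probabilities that $T\setminus\{i\}$ does not span $i$, i.e.\ of the unreliabilities studied in~\cite{PSX}. So $(1-t)f'(t)$ is the expected number of elements outside the span of $T$. This span has at most $\Delta\,r(T)$ elements, and so $(1-t)f'(t)\geq\Delta(r(E)-f(t))$. It follows that $(r(E)-f(t))/(1-t)^\Delta$ is nonincreasing, and hence
\begin{equation}\label{eq:rank}
f(t)\geq\big(1-(1-t)^\Delta\big)\,r(E)\,.
\end{equation}

Let $1/\eta\geq2$ be an integer. Let each $Z_i$ take values in $\{j\eta:j=0,\ldots,1/\eta^2\}$ with $\Pr[Z_i\geq j\eta]=(1-\eta)^j$, and apply Lemma~\ref{lem:padding}. Write $Q(y):=\Pr[Z_i>y]$. For $0\leq y<\sigma_i=1/\eta$ we have $Q(y)=(1-\eta)^{\lfloor y/\eta\rfloor+1}$. By Lemma~\ref{lem:functions} and Lemma~\ref{lem:padding}(i),
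\[
\varphi_i(y)\leq\E[(Z_i-y)^+]\leq Q(y)\sum_{j\geq0}\eta(1-\eta)^j=Q(y)\leq\frac{p_i(y)}{1-\eta}\,.
\]
So Lemma~\ref{lem:upper} and Lemma~\ref{lem:padding}(iii) give $\OPT\leq\big(\frac1{1-\eta}+\eta\big)r(E)$. On the other hand, $W=\int_0^\infty f(Q(y))\,dy$, and $Q(y)\to e^{-y}$ as $\eta\to0$. By~\eqref{eq:rank} and Fatou's lemma,
\[
\liminf_{\eta\to0}W\geq r(E)\int_0^\infty\big(1-(1-e^{-y})^\Delta\big)\,dy=H_\Delta\,r(E)\,.
\]
\qed\end{proof}

\begin{remark}\label{rem:single}
On every loopless matroid, itemized contracts can beat single rates by a factor arbitrarily close to $n$. We use exponentially growing means, as in~\cite{DRT}. For $i=1,\ldots,n$, let $X_i$ equal $\varepsilon^{-i-1}$ with probability $\varepsilon$ and $0$ otherwise, and let $c_i:=\mu_i-1$. Under a single rate $1-s$ only elements with $s\mu_i\leq1$ are probed, so the principal gets at most $1/(1-\varepsilon)$. Under $\alpha^1$ it is optimal to probe until the first nonzero value appears and to return it. This gives the principal at least $n(1-\varepsilon)^n$.
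\end{remark}

\section{Approximating OICPM}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg}. We assume $\max_i\omega_i>0$, since otherwise $W=0$.

\subsection{Layers}

Let $z_0:=\max_i\omega_i/n$ and $z_k:=2^kz_0$. Let $K\geq0$ be the smallest integer with $z_{K+1}\geq\max_i\sigma_i$. Set $F_k:=\varnothing$ for $k>K$. For $k=K,\ldots,1$, let $F_k$ be a minimizer of the submodular function
\begin{equation}\label{eq:chain}
F\ \mapsto\ r(F)-\sum_{i\in F\setminus F_{k+1}}p_i(z_k)\qquad\text{over }F_{k+1}\subseteq F\subseteq E\,.
\end{equation}
Finally, set $F_0:=E$. The \emph{layers} $E_k:=F_k\setminus F_{k+1}$, $k=0,\ldots,K$, partition $E$. For $g\geq1$ let $\M_{k,g}$ be the restriction of $\M/F_{k+g}$ to $E_k$. A set that is independent in $\M_{k,g}$ is independent in $\M_{k,g+1}$, and $\M_{k,K+1}$ is the restriction of $\M$ to $E_k$.

\begin{lemma}\label{lem:layers}
For each $k=0,\ldots,K$ the vector $(p_i(2z_k))_{i\in E_k}$ lies in $P(\M_{k,1})$. Moreover,
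\[
\sum_{k=0}^Kz_k\,r(F_k)\leq6W\,.
\]
\end{lemma}

\begin{proof}
Let $r_k$ be the rank function of $\M_{k,1}$ and let $T\subseteq E_k$. For $k<K$, compare the minimizer $F_{k+1}$ with the set $F_{k+1}\cup T$. This gives $\sum_{i\in T}p_i(z_{k+1})\leq r_k(T)$, which is the first claim. For $k=K$ the vector is zero.

For $k\geq1$, comparing the minimizer $F_k$ with the set $F_{k+1}\cup T$ gives
\[
r_k(T)+\sum_{i\in E_k\setminus T}p_i(z_k)\geq r_k(E_k)\,.
\]
By~\eqref{eq:edmonds}, there is $v^k\in P(\M_{k,1})$ with $v^k(E_k)=r_k(E_k)$ and $v^k_i\leq p_i(z_k)\leq\Pr[Z_i>z_k]$. A union of independent sets of the matroids $\M_{k,1}$, one for each $k$, is independent in $\M$. So the vectors $v^k$ together form a point of $P(\M)$. Apply Proposition~\ref{prop:gap}, where $i\in E_k$ has weight $z_k$ and is present if $Z_i>z_k$. We get
\[
W\geq(1-1/e)\sum_{k\geq1}z_k\,r_k(E_k)\,.
\]
Also $z_0r_0(E_0)\leq\max_i\omega_i\leq W$. Hence $\sum_{k\geq0}z_kr_k(E_k)\leq3W$. The second claim follows from $r(F_k)=\sum_{j\geq k}r_j(E_j)$ and $\sum_{k\leq j}z_k\leq2z_j$.
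\qed\end{proof}

\subsection{One Grade per Layer}

Recall $N$ from Theorem~\ref{thm:alg}, and let $\Gamma:=\{1/N,2/N,\ldots,2\}$. For $\theta\in\Gamma$, $0\leq k\leq K$ and $1\leq g\leq K+1$, consider the linear program
\begin{equation}\label{eq:lp}
G_{k,g}(\theta):=\max\Big\{\sum_{i\in E_k}b_i\,\varphi_i(\theta z_k)\ :\ b\in[0,1]^{E_k},\ \big(b_i\,p_i(\theta z_k)\big)_{i\in E_k}\in P(\M_{k,g})\Big\}\,.
\end{equation}
Let
\begin{equation}\label{eq:G}
G:=\max_{\theta\in\Gamma}\ \max_{1\leq g\leq K+1}\ \frac1g\sum_{k=0}^KG_{k,g}(\theta)\,.
\end{equation}

\begin{algorithm}[h]
\caption{Layered Contract}\label{alg:layered}
\begin{algorithmic}[1]
\State Compute the sets $F_k$ by~\eqref{eq:chain}.
\State Find $\theta$ and $g$ that attain~\eqref{eq:G}, and optimal solutions $b$ of the corresponding programs~\eqref{eq:lp}.
\State Choose $j\in\{0,\ldots,g-1\}$ uniformly at random.
\For{each $k\equiv j\pmod g$ and each $i\in E_k$ with $\theta z_k<\sigma_i$}
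\State Independently with probability $b_i$, put $i$ at grade $\theta z_k$.
\EndFor
\State Switch all remaining elements off.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rounding}
The contract $\alpha$ produced by Algorithm~\ref{alg:layered} satisfies $\E[U_P(\alpha)]\geq(1-1/e)\,G$.
\end{lemma}

\begin{proof}
Fix $j$, and apply Lemma~\ref{lem:levels} to the contract. Consider a layer $k\equiv j\pmod g$. All elements that are put at a grade above $\theta z_k$ lie in $F_{k+g}$. So a set that is independent in $\M_{k,g}$ remains independent when only these elements are contracted in $\M$. An element $i\in E_k$ is put at grade $\theta z_k$ and succeeds with probability $b_ip_i(\theta z_k)$, independently of the other elements. By Proposition~\ref{prop:gap} for $\M_{k,g}$, the layer contributes at least $(1-1/e)G_{k,g}(\theta)$ in expectation. It remains to average over $j$.
\qed\end{proof}

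To compare $G$ with an arbitrary contract, we split a point of the matroid polytope according to the value of $g$ that it needs.

\begin{lemma}\label{lem:split}
Let $x\in P(\M)$ be supported on $E_k$. Then $x=\sum_{g=1}^{K+1}u^g$, where $u^g\in P(\M_{k,g})$ and $u^g(E_k)\leq r(F_{k+g-1})$.
\end{lemma}

\begin{proof}
By convexity, we may assume that $x$ is the indicator vector of an independent set $J\subseteq E_k$. Choose sets $\varnothing=J_0\subseteq J_1\subseteq\cdots\subseteq J_{K+1}=J$, where $J_g$ is a maximal subset of $J$ that is independent in $\M_{k,g}$. For $g\geq1$ we have
\[
|J_g|=r(J\cup F_{k+g})-r(F_{k+g})\geq|J|-r(F_{k+g})\,.
\]
So $|J\setminus J_g|\leq r(F_{k+g})$. This also holds for $g=0$, because $J\subseteq F_k$. Let $u^g$ be the indicator vector of $J_g\setminus J_{g-1}$.
\qed\end{proof}

The next lemma is the core of the analysis.

\begin{lemma}\label{lem:core}
Let $y\in\mathbb R_{\geq0}^E$ and $q\in[0,1]^E$. If the vector $x$ with $x_i:=q_ip_i(y_i)$ lies in $P(\M)$, then
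\[
\sum_{i\in E}q_i\varphi_i(y_i)\leq2G+\frac{12W}{N}+62\sqrt{GW}\,.
\]
\end{lemma}

\begin{proof}
Elements with $x_i=0$ contribute nothing. For the others let $w_i:=\varphi_i(y_i)/p_i(y_i)$, so that $i$ contributes $x_iw_i$. By Lemma~\ref{lem:functions},
\begin{equation}\label{eq:window}
\varphi_i(y')\geq\varphi_i(y_i)/2\qquad\text{for all }0\leq y'\leq y_i+w_i/2\,.
\end{equation}
We say that $i\in E_k$ is of type~1 if $y_i+w_i/2\geq2z_k$. Otherwise it is of type~2 if $w_i<2z_k/N$, and of type~3 if $w_i\geq2z_k/N$.

By~\eqref{eq:window}, an element $i\in E_k$ of type~1 contributes at most $2\varphi_i(2z_k)$. By Lemma~\ref{lem:layers}, the vector $b=\one$ is feasible for $G_{k,1}(2)$. So type~1 contributes at most $2\sum_kG_{k,1}(2)\leq2G$.

Since $x(E_k)\leq r(F_k)$, type~2 contributes at most $\frac2N\sum_kz_kr(F_k)\leq12W/N$.

It remains to bound type~3. Let $\theta$ be uniformly distributed on $\Gamma$, and let $\overline G_{k,g}:=\E[G_{k,g}(\theta)]$. Say that $\theta$ \emph{hits} an element $i\in E_k$ of type~3 if $y_i<\theta z_k\leq y_i+w_i/2$. This condition describes a half-open subinterval of $(0,2]$ of length $w_i/(2z_k)\geq1/N$. The interval contains at least $\lfloor Nw_i/(2z_k)\rfloor\geq Nw_i/(4z_k)$ of the $2N$ points of $\Gamma$. Hence $\theta$ hits $i$ with probability at least $w_i/(8z_k)$.

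Apply Lemma~\ref{lem:split} to the restriction of $x$ to the elements of type~3 in $E_k$, and call the parts $u^{k,g}$. For fixed $k$ and $g$, set $b_i:=u^{k,g}_i/p_i(y_i)$ if $\theta$ hits $i$, and $b_i:=0$ otherwise. Then $b_i\leq q_i\leq1$. Since $p_i$ is nonincreasing, $b_ip_i(\theta z_k)\leq u_i^{k,g}$. So $b$ is feasible for~\eqref{eq:lp}. By~\eqref{eq:window}, an element that is hit adds at least $u_i^{k,g}w_i/2$ to the objective. Therefore
\[
\overline G_{k,g}\geq\sum_{i\in E_k}\frac{u_i^{k,g}\,w_i^2}{16\,z_k}\,.
\]
By~\eqref{eq:G} we have $\sum_k\overline G_{k,g}\leq gG$. By Lemma~\ref{lem:split} and Lemma~\ref{lem:layers},
\[
\sum_kz_k\,u^{k,g}(E_k)\leq2^{1-g}\sum_kz_{k+g-1}\,r(F_{k+g-1})\leq2^{1-g}\cdot6W\,.
\]
Now the Cauchy--Schwarz inequality gives, for each $g$,
\[
\sum_k\sum_{i\in E_k}u^{k,g}_iw_i\leq\Big(\sum_k\sum_{i\in E_k}\frac{u^{k,g}_iw_i^2}{z_k}\Big)^{1/2}\Big(\sum_kz_k\,u^{k,g}(E_k)\Big)^{1/2}\leq\sqrt{96\,GW}\cdot\sqrt{g\,2^{1-g}}\,.
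\]
We sum over $g$. With $\xi:=2^{-1/2}$, another use of the Cauchy--Schwarz inequality gives
\[
\sum_{g\geq1}\sqrt g\,\xi^{g-1}\leq\Big(\sum_{g\geq1}g\,\xi^{g-1}\Big)^{1/2}\Big(\sum_{g\geq1}\xi^{g-1}\Big)^{1/2}=(1-\xi)^{-3/2}<6.31\,.
\]
Since $6.31\sqrt{96}<62$, type~3 contributes at most $62\sqrt{GW}$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
The algorithm outputs each of the following with probability $1/3$:
\begin{enumerate}[(1)]
\item the contract $\alpha^{2^{-j}}$, where $j$ is uniform in $\{0,\ldots,L-1\}$;
\item the single rate $1-\frac1{2N}$;
\item the contract of Algorithm~\ref{alg:layered}.
\end{enumerate}
The number $K$ is polynomial in the input size. Each required rate $a_i(y)$ solves a piecewise linear equation, so it is a rational number of polynomial size. Hence the algorithm runs in polynomial time by the facts in Section~\ref{sec:prelim}.

Let $\nu_1$, $\nu_2$, $\nu_3$ be the expected utilities of the principal in the three cases. Lemma~\ref{lem:welfare} gives $W\leq L\nu_1\leq N^2\nu_1$, and Lemma~\ref{lem:rounding} gives $G\leq2\nu_3$. Let $\alpha$ be any contract. By Lemma~\ref{lem:upper}, Lemma~\ref{lem:core}, and Lemma~\ref{lem:residual} with $s=1/N$,
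\begin{align*}
U_P(\alpha)&\leq2G+\frac{13W}{N}+62\sqrt{GW}+4N\nu_2\\
&\leq4\nu_3+13N\nu_1+44N(\nu_1+\nu_3)+4N\nu_2\ \leq\ 171N\cdot\frac{\nu_1+\nu_2+\nu_3}{3}\,.
\end{align*}
Here we used $62\sqrt{2\nu_1\nu_3}\leq44(\nu_1+\nu_3)$.
\qed\end{proof}

\section{Lower Bound for Independence Oracles}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard}. Fix $h$ and $\rho$ as in its statement.

The ground set consists of classes $C_1,\ldots,C_h$. Let $m_\ell:=2h\ell$ and $|C_\ell|:=(\rho/h)\,2^{m_\ell}$, so that $n\leq(2\rho/h)\,4^{h^2}$. For $i\in C_\ell$ let
\[
\Pr[Z_i=j]=2^{-j-1}\quad\text{for }j=0,\ldots,m_\ell-1\,,\qquad\Pr[Z_i=m_\ell+h]=2^{-m_\ell}\,.
\]
We obtain the costs and distributions from Lemma~\ref{lem:padding} with $\eta=1$. All numbers have $O(h^2)$ bits.

Let $\M^0$ be the uniform matroid of rank $\rho$ on $E$. For $D\subseteq E$ and $1\leq\ell\leq h+1$, let
\[
D_\ell:=D\cap(C_\ell\cup\cdots\cup C_h)\qquad\text{and}\qquad\kappa_\ell:=\frac\rho4+(h-\ell+1)\frac{\rho}{2h}\,.
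\]
Let $\M^D$ be the laminar matroid in which $I$ is independent if $|I|\leq\rho$ and $|I\cap D_\ell|\leq\kappa_\ell$ for all $\ell$. All sets of size at most $\rho/4$ are independent, so its density is at most $4n/\rho\leq4^{h^2}$. We mark quantities for these matroids by the superscripts $0$ and $D$. In all of them the welfare is at most $\rho(m_h+h)\leq3h^2\rho$.

We let $D$ contain each element independently with probability $1/8$. By the Chernoff bound, every fixed set $I$ with $|I|\leq\rho$ satisfies
\begin{equation}\label{eq:hidden}
\Pr[I\text{ is dependent in }\M^D]\leq\Pr[|I\cap D|>\rho/4]\leq e^{-\rho/24}\,.
\end{equation}

First we show that a principal who knows $D$ profits from every class.

\begin{lemma}\label{lem:yes}
We have $\E_D[\OPT^D]\geq h\rho/26$.
\end{lemma}

\begin{proof}
Put the elements of $D\cap C_\ell$ at grade $m_\ell$, switch all others off, and apply Lemma~\ref{lem:levels}. By Lemma~\ref{lem:padding}(ii), an element of $D\cap C_\ell$ succeeds with probability $2^{-m_\ell}$ and has weight at least $h/2$. The elements put at a grade above $m_\ell$ are those of $D_{\ell+1}$.

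Let $J\subseteq D\cap C_\ell$ have at most $\rho/(2h)$ elements. Its union with a basis of $D_{\ell+1}$ has at most $\kappa_\ell$ elements, and $J$ does not meet $D_{\ell'}$ for $\ell'>\ell$. So this union satisfies all constraints, and $J$ is independent in $\M^D/D_{\ell+1}$.

Let $T_\ell$ be the set of elements of $D\cap C_\ell$ that succeed. It contains the elements of $C_\ell$ independently, and its expected size is $\rho/(8h)$. Proposition~\ref{prop:gap} for a uniform matroid gives $\E[\min\{|T_\ell|,\rho/(2h)\}]\geq(1-1/e)\rho/(8h)$. Hence each class contributes at least $(1-1/e)\rho/16\geq\rho/26$.
\qed\end{proof}

Next we show that in the uniform matroid the classes block each other.

\begin{lemma}\label{lem:no}
For every contract $\alpha$ we have $U^0_P(\alpha)\leq8\rho$.
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:upper}. Since $\Res(\alpha)\leq\rho$, we need to show $\sum_iq_i\varphi_i(y_i)\leq7\rho$.

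Let $i\in C_\ell$ and $0\leq y<\sigma_i=m_\ell+h$. We have $Q(y):=\Pr[Z_i>y]=2^{-\min\{\lfloor y\rfloor+1,\,m_\ell\}}$. Lemma~\ref{lem:padding}(i) gives $p_i(y)\geq Q(y)/2$. By Lemma~\ref{lem:functions},
\[
\varphi_i(y)\leq\int_y^{m_\ell+h}Q(t)\,dt\leq2Q(y)+h2^{-m_\ell}\leq4p_i(y)+h2^{-m_\ell}\,.
\]
If $y\leq m_\ell-h/2$, then $p_i(y)\geq2^{h/2-2}\,2^{-m_\ell}\geq h2^{-m_\ell}$, because $h\geq12$. Call $i$ \emph{high} if $m_\ell-h/2<y_i<\sigma_i$. An element that is not high thus has $\varphi_i(y_i)\leq5p_i(y_i)$. Using $x(E)\leq\rho$ and $h2^{-m_\ell}=\rho/|C_\ell|$, we obtain
\[
\sum_{i\in E}q_i\varphi_i(y_i)\leq5\rho+\rho\sum_{\ell=1}^h\psi_\ell\,,\qquad\text{where }\psi_\ell:=\frac1{|C_\ell|}\sum_{i\in C_\ell\text{ high}}q_i\leq1\,.
\]
It suffices to show that $\psi_\ell\leq1/h$ for all classes but one.

Call a class \emph{crowded} if at least a $1/h$ fraction of its elements are high. A class that is not crowded has $\psi_\ell\leq1/h$. If there are crowded classes, let $C_{\ell^*}$ be the one with the largest index, and let $m:=m_{\ell^*}$. Let $T$ be the set of high elements $j\in C_{\ell^*}$ with $Z_j\geq m-h+2$. Then
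\[
\E[|T|]\geq\frac{|C_{\ell^*}|}{h}\,2^{-m+h-2}=\frac{2^{h-2}}{h^2}\,\rho\geq2\rho\,.
\]
By the Chernoff bound, $\Pr[|T|<\rho]\leq e^{-\rho/4}\leq1/h$. By Lemma~\ref{lem:padding}(i), every $j\in T$ has $Y_j>m-h$.

Now let $i\in C_\ell$ be high, where $\ell<\ell^*$. Then $Y_i<m_\ell+h\leq m-h$. If $|T|\geq\rho$, then $i$ lies in no independent set of $\M^0$ of maximum $Y$-weight. So by Proposition~\ref{prop:frugal}(iii), if $i$ is probed and succeeds then almost surely $|T|<\rho$. Since $T$ is independent of $X_i$, we get $q_ip_i(y_i)\leq p_i(y_i)/h$. Hence $q_i\leq1/h$, and so $\psi_\ell\leq1/h$.
\qed\end{proof}

It remains to show that a contract chosen without knowing $D$ is not much better in $\M^D$. This needs some care, since the agent does know $D$ and breaks ties in favor of the principal. We argue through the agent's utility, which does not depend on the tie breaking.

\begin{lemma}\label{lem:oblivious}
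For every fixed contract $\alpha$ we have $\E_D[U_P^D(\alpha)]\leq16\rho+6h^2\rho\,e^{-\rho/24}$.
\end{lemma}

\begin{proof}
Let $\alpha':=(\one+\alpha)/2$. For every strategy $\pi$,
\begin{equation}\label{eq:half}
U_A(\alpha',\pi)-U_A(\alpha,\pi)=U_P(\alpha,\pi)/2=U_P(\alpha',\pi)\,.
\end{equation}
Applying this to best responses to $\alpha$ and to $\alpha'$, we get on every matroid
\[
U_P(\alpha)/2\ \leq\ U_A(\alpha')-U_A(\alpha)\ \leq\ U_P(\alpha')\,.
\]
Independent sets of $\M^D$ are independent in $\M^0$, so $U_A^D(\alpha')\leq U_A^0(\alpha')$. Next, apply~\eqref{eq:hidden} to an independent set of $\M^0$ of maximum $Y$-weight under $\alpha$, which does not depend on $D$. By Proposition~\ref{prop:frugal}(ii), this gives $\E_D[U_A^D(\alpha)]\geq(1-e^{-\rho/24})U_A^0(\alpha)$. Therefore
\[
\E_D[U_P^D(\alpha)]\leq2\big(U_A^0(\alpha')-U_A^0(\alpha)\big)+2e^{-\rho/24}U_A^0(\alpha)\leq2U_P^0(\alpha')+6h^2\rho\,e^{-\rho/24}\,.
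\]
Lemma~\ref{lem:no} finishes the proof.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Fix the random choices of the algorithm, and let $\alpha$ be its output on $\M^0$. Sets with more than $\rho$ elements are dependent in both $\M^0$ and $\M^D$. So by~\eqref{eq:hidden} and the union bound, the algorithm gets the same answers on $\M^D$ and outputs $\alpha$, except with probability at most $e^{-\rho/48}$. In the exceptional case the principal gets at most $3h^2\rho$. By Lemma~\ref{lem:oblivious}, the expected utility of the principal is at most
\[
16\rho+9h^2\rho\,e^{-\rho/48}\leq16\rho+9h^2e^{-h}\rho\leq17\rho\,.
\]
The same bound holds after averaging over the random choices. By Lemma~\ref{lem:yes} we have $17\rho\leq\frac{442}{h}\E_D[\OPT^D]$. Hence some $D$ has the required property.
\qed\end{proof}

\begin{remark}
The matroid $\M^D$ only removes options from the agent. So Lemma~\ref{lem:yes} and Lemma~\ref{lem:no} also show that tightening the constraint can raise the principal's optimal utility by a factor $\Omega(\sqrt{\log n})$.
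\end{remark}

\section{Pricing Pandora's Boxes on Matroids}

Sections~\ref{sec:welfare} to~\ref{sec:hard} use only a few properties of contracts. We now check that prices have the same properties.

\begin{proof}[of Theorem~\ref{thm:pricing}]
Let $U_A$ denote the buyer's utility and $U_P$ the revenue. Proposition~\ref{prop:frugal} applies with rates $1$ and costs $d_i$. Let $Z_i:=X_i$, let $\sigma_i$ be the largest value of $X_i$, and let $\omega_i:=\mu_i$. For $y\geq0$ define
\[
p_i(y):=\Pr[X_i>y]\qquad\text{and}\qquad\varphi_i(y):=\E[(X_i-y)^+]\,.
\]
Both vanish for $y\geq\sigma_i$. To put $i$ at grade $y<\sigma_i$, we post the price $\varphi_i(y)$, and then $i$ succeeds with probability $p_i(y)$. To switch $i$ off, we post the price $\mu_i+1$, which gives grade $-1$. We go through the statements whose proofs used the form of a contract.

\begin{enumerate}[(a)]
\item Lemma~\ref{lem:functions} holds. Its first two inequalities are equalities, and the third follows from $\varphi_i(y)-\varphi_i(y')=\int_y^{y'}p_i(t)\,dt$.
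\item Lemma~\ref{lem:upper} holds with $\Res:=0$. Indeed, an element whose grade is not in $[0,\sigma_i)$ has price $0$ or is never probed, and so $d_iq_i=q_i\varphi_i(y_i)$ for all $i$. Lemma~\ref{lem:residual} and case~(2) of the algorithm are not needed.
\item Lemma~\ref{lem:levels} holds with the same proof, because the revenue under FRUGAL equals $\sum_j\sum_{i\in A_j}\varphi_i(\gamma_j)q_i(\pi)$.
\item In Lemma~\ref{lem:welfare}, replace $\alpha^\lambda$ by the prices $d_i=\lambda\mu_i$. Then~\eqref{eq:family} holds with $\Phi(\pi):=\sum_i\mu_iq_i(\pi)$. The buyer's utility is $W$ for $\lambda=0$ and is $0$ for $\lambda=1$. For $\lambda=1$, probing and returning $B$ is optimal and gives revenue $\omega(B)$. The rest of the proof is unchanged.
\item The conclusions of Lemma~\ref{lem:padding} hold for the instance $X_i:=Z_i$.
\item In Lemma~\ref{lem:oblivious}, replace $\alpha$ and $\alpha'$ by the prices $d$ and $d/2$. Then~\eqref{eq:half} holds.
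\end{enumerate}

All remaining steps in the proofs of Theorems~\ref{thm:gap}, \ref{thm:alg} and~\ref{thm:hard} use only these statements, the results of Section~\ref{sec:prelim}, and the bounds $\max_i\omega_i\leq W\leq\omega(E)$ and $\OPT\leq W$. These bounds hold for prices as well.
\qed\end{proof}

\end{document}
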